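# A Near-linear-time Approximation Scheme for Register Allocation over Structured Programs with a Fixed Number of Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-cost register allocation is a Partial Constraint Satisfaction Problem (PCSP) over the control-flow graph whose domain is exponential in the number $r$ of registers. For structured programs of size $n$, the known exact algorithms take $n^{\Theta(r)}$ time in the worst case, and the problem is W[SAT]-hard in $r$. We show that an arbitrarily small error removes $r$ from the exponent of $n$. Our deterministic algorithm finds a $(1+\varepsilon)$-optimal allocation for a structured program, with no extra registers, in time $O(n\log n+n\cdot(5r/\varepsilon)^{5r})$. We assume nonnegative costs of two kinds. Memory costs are submodular and, at each statement, uniform over the variables it does not mention. Register costs do not increase when a register is emptied. This covers Chaitin-like allocation with arbitrary spill costs, as well as live-range splitting with loads, stores, moves and coalescing. The main ingredient is a pruning theorem, valid on every control-flow graph, which leaves $O(r/\varepsilon)$ candidate variables at each program point. Assuming the Exponential Time Hypothesis, the exponents of both $r$ and $1/\varepsilon$ are optimal up to constant factors.

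**Keywords:** Structured Programs · Register Allocation · Control-flow Graphs · Approximation Schemes · Partial Constraint Satisfaction Problems.

## 1 Introduction

***Register Allocation and PCSP.*** A compiler must decide which program variables occupy the $r$ machine registers at each program point. It pays for memory accesses and for moves between registers. Cai and Goharshady [6] treat this task, redundancy elimination (LOSPRE) and bank selection as PCSPs over the control-flow graph (CFG) $G$. Using Series-Parallel-Loop (SPL) decompositions, they solve any PCSP with domain $D$ over a structured program in $O(|G|\cdot|D|^6)$ time. This is linear for a fixed domain. In register allocation, however, a domain element describes the contents of all registers. With a set $\mathbb V$ of program variables, the domain can have about $|\mathbb V|^r$ elements, so it grows with the program even on a fixed machine.

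***Exact Algorithms.*** Thorup [19] showed that CFGs of structured programs have bounded treewidth. Bodlaender, Gustedt and Telle [3] used this to decide in linear time, for fixed $r$, whether spilling can be avoided. Their problem has a small domain, since the answer is negative once $r+1$ variables are live together. No such bound is available when we minimize the cost of spilling. For that problem, Krause [16] obtained a runtime of $O(|G|\cdot|\mathbb V|^{2(t+1)r})$ at treewidth $t$, and Cai, Goharshady, Hitarth and Lam [7] obtained $O(|G|\cdot|\mathbb V|^{5r})$ over SPL graphs. Krause [17] also proved W[SAT]-hardness in $r$. Thus, an exact algorithm is not expected to avoid an exponent that grows with $r$.

***Approximation Algorithms.*** The number of registers needed by a structured program can be approximated within a constant factor [12,19], but this does not bound the spill cost on a given machine. Spill cost has a 2-approximation on a single basic block [11]. For whole procedures there are methods based on integer programming [1] and Lagrangian relaxation [10,13], which do not guarantee a near-optimal answer in polynomial time. We are not aware of an earlier approximation scheme whose exponent is independent of $r$.

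***Our Contribution.*** We work in the cost model of Section 3, whose main assumptions are submodular memory costs and monotone register costs. For nonnegative costs and $0<\varepsilon\le1$, our results are as follows.

- *Pruning (Theorem 1).* On every CFG, one can choose $O(r/\varepsilon)$ candidate variables at each point so that some $(1+\varepsilon)$-optimal allocation puts only candidates in registers.
- *An approximation scheme (Theorem 2).* For a structured program, a $(1+\varepsilon)$-optimal allocation can be found in time $O(n\log n+n\cdot(5r/\varepsilon)^{5r})$. Here $n$ counts statements and their operands. The lifetimes can have total size $\Theta(n^2)$, and our algorithm never constructs them.
- *Lower bounds (Theorem 3).* Under the Exponential Time Hypothesis (ETH), there is no such scheme with runtime $h(r)\cdot(n/\varepsilon)^{o(r)}$ for any computable $h$, and no finite ratio is achievable in time $2^{o(r\log r)}n^{O(1)}$. Both bounds hold for loop-free programs with unit spill costs.

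The error is relative to the allocation overhead alone. In particular, an allocation of cost zero is found whenever one exists. The exact algorithms of [7,16] also accept arbitrary black-box costs, for which a scheme like ours is impossible under ETH. We do handle black-box costs that have bounded range and are monotone in the variables that a statement does not mention (Corollary 2).

***Techniques.*** We put a price on occupying a register at each point and let each variable optimize independently. Such prices appear in [10,13], and Ebner, Scholz and Krall [10] exploit the minimum-cut structure of spilling. We set every price once, by an auction. The analysis combines Topkis's monotonicity argument [20], an uncrossing step of the kind used in partial-optimality results [15], and a primal-dual count familiar from caching [2,22]. The new step is to use these ideas to shrink the domain of the PCSP, and to run the auction in near-linear time.

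***Organization.*** Section 2 provides the decompositions we need. Section 3 contains the pruning theorem and the algorithm. Section 4 applies them to classical cost models, and Section 5 proves the lower bounds.

## 2 SPL Decompositions

***Structured Programs and SPL Graphs [7].*** We consider programs of the form

$$P := \epsilon \mid \texttt{break} \mid \texttt{continue} \mid P;P \mid \texttt{if }\varphi\texttt{ then }P\texttt{ else }P\texttt{ fi} \mid \texttt{while }\varphi\texttt{ do }P\texttt{ od},$$

where $\epsilon$ is an ordinary statement. Vertices of the CFG are program points and edges carry statements. The CFG has four special vertices $S,T,B,C$. Each of the three atomic programs has one edge, from $S$ to $T$, $B$ or $C$, respectively. Larger CFGs arise from three operations:

1. *Series.* Identify $T_1$ with $S_2$, $B_1$ with $B_2$, and $C_1$ with $C_2$. Set $S=S_1$ and $T=T_2$.
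2. *Parallel.* Identify the corresponding special vertices of the two graphs.
3. *Loop.* Add new special vertices $S,T,B,C$ and edges $(S,S_1)$, $(S,T)$, $(T_1,S)$, $(C_1,S)$, $(B_1,T)$.

The resulting parse tree is the *SPL decomposition*. We keep parallel edges, since they may carry different statements, and discard isolated vertices from the final graph $G=(V,E)$.

***Tree Decompositions.*** A tree decomposition is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a subtree. Its width is the largest bag size minus one. The following lemma is implicit in [7].

**Lemma 1.** *Given a structured program, a tree decomposition of its CFG of width at most 4 can be found in linear time.*

*Proof.* We maintain a decomposition with root bag $\{S,T,B,C\}$. An atomic graph needs only this bag. For a parallel operation, attach both old roots to the new root. For a series operation, attach both old roots and the new root to $\{S,T_1,T,B,C\}$. For a loop, connect the old root to the new root through $\{S_1,T_1,B_1,C_1,S\}$ and then $\{B_1,S,T\}$. These two bags cover the five new edges. ∎

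***Clusters.*** Let $F\subseteq E$. Its *boundary* $\partial F$ consists of the vertices incident both to $F$ and to $E\setminus F$. Its *interior* $\operatorname{int}F$ consists of the vertices incident only to $F$. A *cluster tree* is a binary tree of edge sets, called clusters. Its root is $E$, its leaves are single edges, and each internal cluster is partitioned by its two children.

**Lemma 2.** *Given a structured program, we can find in linear time a cluster tree of height $O(\log|E|)$ whose clusters have at most 15 boundary vertices.*

*Proof.* For constant $t$, a tree decomposition of width $t$ with $m$ bags can be converted in $O(m)$ time into a rooted binary one of width at most $3t+2$ and height $O(\log m)$ [4]. Apply this to Lemma 1 and assign each edge to one bag containing it. Working upwards, arrange the edges assigned to a bag in a balanced binary tree. Then merge this tree with those of the two children, in at most two steps, omitting empty sets.

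Consider a cluster formed at a bag, and a vertex of the cluster that is not in the bag. All edges at this vertex are assigned within one child's subtree, so the vertex is interior. Hence the boundary lies in the bag. A root-to-leaf path uses at most two levels per bag and enters only one of the balanced trees, which bounds the height. ∎

## 3 Our Algorithm

***PCSP.*** A PCSP over $G$ has a finite domain $D_v$ for each vertex and a cost table $D_u\times D_v\to\mathbb R\cup\{\infty\}$ for each edge $(u,v)$. We must choose one value per vertex so as to minimize the total cost. Given a linear-size tree decomposition of constant width $t$, dynamic programming does this in $O(|E|\cdot\Delta^{t+1})$ time, where $\Delta$ bounds the domain sizes [14]. By Lemma 1, $O(|E|\cdot\Delta^5)$ time suffices for structured programs.

***Our Setting.*** Each edge $e$ comes with sets $\mathsf{use}(e),\mathsf{def}(e)\subseteq\mathbb V$. A variable *occurs* at $e$ if it belongs to either set, and every variable occurs somewhere. The size of the program is

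$$n=|E|+\sum_{e\in E}\big(|\mathsf{use}(e)|+|\mathsf{def}(e)|\big).$$

The *lifetime* $\mathsf{lt}(x)$ is the set of vertices at which some path $e_1,\dots,e_k$ starts, with $x\in\mathsf{use}(e_k)$ and $x\notin\mathsf{def}(e_i)$ for all $i<k$. We say that $x$ is *live* at these vertices.

At each point, a variable has a state in $Q=\{0,1,2\}$. In state 0 it is not in a register. In state 1 it is in a register and has an up-to-date copy in memory. In state 2 it is only in a register. A *plan* for $x$ is a map $s:V\to Q$ that vanishes outside $\mathsf{lt}(x)$. We call $x$ *resident* at $v$ if $s(v)>0$.

A *register file* is an injective partial map from $\mathbb V$ to the $r$ registers. An *allocation* $A$ consists of a plan $s_x$ for each variable and a register file $\pi_v$ for each vertex, such that $\pi_v$ is defined exactly on the variables resident at $v$.

***Cost Function.*** The memory cost of a plan is

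$$\mathsf{mem}_x(s)=\sum_{\substack{e=(u,v)\\ x\in\mathsf{use}(e)}}a_{x,e}\big(s(u)\big)+\sum_{\substack{e=(u,v)\\ v\in\mathsf{lt}(x)}}t_{x,e}\big(s(u),s(v)\big),$$

where the tables $a_{x,e}$ and $t_{x,e}$ take values in $[0,\infty]$. Each edge also has a register cost $g_e$, which maps pairs of register files to $\mathbb R\cup\{\infty\}$ and can be evaluated in time polynomial in $r$. Negative values will be needed only for Corollary 2. We set

$$\mathsf{Mem}(A)=\sum_{x\in\mathbb V}\mathsf{mem}_x(s_x),\qquad \mathsf{Cost}(A)=\mathsf{Mem}(A)+\sum_{e=(u,v)}g_e(\pi_u,\pi_v).$$

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. We require four conditions:

- **(C1)** Each table $t=t_{x,e}$ is *submodular*: $t(y\wedge z)+t(y\vee z)\le t(y)+t(z)$ for all $y,z\in Q^2$.
- **(C2)** Each $g_e$ is *monotone*: removing variables from either register file does not increase it.
- **(C3)** If $x\in\mathsf{def}(e)\setminus\mathsf{use}(e)$, then $t_{x,e}$ does not depend on its first argument.
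- **(C4)** The variables that do not occur at $e$ share a *default table* $t_e$, with $t_e(0,0)=0$. We also allow a constant number of variable types, each with its own default tables.

Thus, the input has $O(n)$ tables. Additions, subtractions and comparisons of costs take unit time. Until Theorem 2, we assume that some allocation has finite cost.

***Prices.*** Let $\lambda:V\to[0,\infty)$ assign a price to each vertex. Write $|\lambda|=\sum_v\lambda_v$, and for a plan $s$ let $\lambda(s)=\sum_{v:s(v)>0}\lambda_v$. Define

$$\phi_x(\lambda)=\min_s\big(\mathsf{mem}_x(s)+\lambda(s)\big),$$

which is finite. We call the minimizers *$\lambda$-optimal*. Plans are closed under $\wedge$ and $\vee$. Terms that depend on one vertex satisfy the submodular inequality with equality, so $\mathsf{mem}_x+\lambda$ is submodular by (C1). Its minimizers are therefore closed under $\wedge$. Let $p_x^\lambda$ be the least one.

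**Lemma 3.** *(a) Every plan $s$ for $x$ satisfies*

$$\mathsf{mem}_x(s\wedge p_x^\lambda)+\lambda(s\wedge p_x^\lambda)\le\mathsf{mem}_x(s)+\lambda(s).$$

*(b) If $\lambda\le\mu$ at every vertex, then $p_x^\mu\le p_x^\lambda$.*

*Proof.* Put $p=p_x^\lambda$ and $\psi=\mathsf{mem}_x+\lambda$. We have $\psi(s\wedge p)+\psi(s\vee p)\le\psi(s)+\psi(p)$. Since $\psi(p)$ is finite and $\psi(s\vee p)\ge\psi(p)$, part (a) follows.

For (b), take $s=p_x^\mu$ and add the inequality $(\mu-\lambda)(s\wedge p)\le(\mu-\lambda)(s)$ to (a). This shows that $s\wedge p$ is $\mu$-optimal. As $s$ is the least such plan, $s\le p$. ∎

***The Auction.*** Fix an integer $K\ge r$. Start with $\lambda=0$ and process every vertex once, in any order. At a vertex $v$, do the following:

1. Compute the *bid* of each variable under the current prices:
$$b_x=\min_{s:\,s(v)=0}\big(\mathsf{mem}_x(s)+\lambda(s)\big)-\phi_x(\lambda)\in[0,\infty].$$
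2. Set $\lambda_v$ to the $(K+1)$-st largest bid, padding the list of bids with zeros if necessary.
3. Let $W(v)=\{x:b_x>\lambda_v\}$ be the set of *candidates* at $v$.

A variable with an infinite bid is resident at $v$ in every allocation of finite cost. Hence at most $r$ bids are infinite, and $\lambda_v$ is finite. We have $|W(v)|\le K$. Every candidate has a positive bid and is therefore live at $v$.

**Lemma 4.** *Processing $v$ increases $\sum_x\phi_x$ by at least $(K+1)\lambda_v$. From then on, $p_x^\lambda(v)=0$ for every $x\notin W(v)$.*

*Proof.* If $b_x=0$, some optimal plan has $s(v)=0$, and $\phi_x$ does not change. If $b_x>0$, all optimal plans have $s(v)>0$. The variable then either pays $\lambda_v$ or switches, at an extra cost of $b_x$, to a plan with $s(v)=0$. In both cases $\phi_x$ increases by $\min(b_x,\lambda_v)$. If $\lambda_v>0$, at least $K+1$ bids are at least $\lambda_v$, which proves the first claim.

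If $b_x\le\lambda_v$, then a plan with $s(v)=0$ is optimal after the update, so the least optimal plan vanishes at $v$. Prices only increase afterwards, and Lemma 3(b) preserves this property. ∎

We can now show that the candidates are enough.

**Theorem 1 (Pruning).** *Consider an instance satisfying (C1) and (C2) over any CFG, and let $K\ge r$. For every allocation $A$ of finite cost, there is an allocation $A'$ in which only variables of $W(v)$ are resident at each vertex $v$, and*

$$\mathsf{Cost}(A')\le\mathsf{Cost}(A)+\frac{r}{K+1-r}\cdot\mathsf{Mem}(A).$$

*Proof.* Let $\lambda$ be the final prices and let $s_x$ be the plans of $A$. At most $r$ variables are resident at each vertex, so $\sum_x\lambda(s_x)\le r|\lambda|$. Using Lemma 4 and $\phi_x(0)\ge0$, we obtain

$$(K+1)|\lambda|\le\sum_x\phi_x(\lambda)\le\sum_x\big(\mathsf{mem}_x(s_x)+\lambda(s_x)\big)\le\mathsf{Mem}(A)+r|\lambda|.$$

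Hence $|\lambda|\le\mathsf{Mem}(A)/(K+1-r)$.

Define $A'$ by taking the plans $s_x\wedge p_x^\lambda$ and restricting each register file of $A$ to the variables that remain resident. By Lemma 4, these are all candidates. By Lemma 3(a),

$$\mathsf{Mem}(A')\le\mathsf{Mem}(A)+\sum_x\lambda(s_x)\le\mathsf{Mem}(A)+r|\lambda|.$$

By (C2), the register costs do not increase. ∎

The last sentence is our only use of (C2). Thus, monotonicity is needed only when passing from an allocation of finite cost to a restriction of it with finite memory cost.

***Example.*** Keeping the $K$ most expensive variables at each point would not work. Let $r=1$ and suppose each variable must be spilled everywhere or nowhere. Take $K$ long-lived variables of spill cost 2. Inside their common lifetime, place $m\ge2$ variables of spill cost 1, each live at its own single vertex. The optimum is $2K$, whereas keeping only the expensive variables as candidates costs $2(K-1)+m$.

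The auction sets a price of 1 at the first two of the $m$ vertices. The long-lived variables then bid zero, and all remaining short-lived variables become candidates. The resulting cost is $2K+2$, exactly the bound of Theorem 1.

***Implicit Lifetimes.*** There are $|V|\cdot|\mathbb V|$ bids, so a near-linear algorithm cannot compute them individually. Our first step is to make all variables of one type behave identically wherever they do not occur. We add a state $\dagger$, meaning that the value has been discarded, and put $\hat Q=Q\cup\{\dagger\}$.

For $p,q\in\hat Q$, set $\hat t_{x,e}(p,q)=\infty$ if $p=\dagger$ and at least one of the following holds:

- $x\in\mathsf{use}(e)$;
- $x\notin\mathsf{def}(e)$ and $q\ne\dagger$.

Otherwise, set

$$\hat t_{x,e}(p,q)=[x\in\mathsf{use}(e)]\cdot a_{x,e}(p)+[q\ne\dagger]\cdot t_{x,e}(p,q).$$

Here a term is omitted when its bracketed condition is false, and $p=\dagger$ is read as 0. A *labeling* is any map $\sigma:V\to\hat Q$. Its cost for $x$ is $\sum_{e=(u,v)}\hat t_{x,e}(\sigma(u),\sigma(v))$. It is resident, and pays prices, at the vertices labeled 1 or 2.

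**Lemma 5.** *The values $\phi_x(\lambda)$ and the bids are unchanged if we minimize over labelings, replacing the condition $s(v)=0$ by $\sigma(v)\in\{0,\dagger\}$. Moreover, $v\notin\mathsf{lt}(x)$ if and only if some labeling of finite cost for $x$ has $\sigma(v)=\dagger$.*

*Proof.* Given a plan, write $\dagger$ outside $\mathsf{lt}(x)$. By the definition of lifetimes, neither of the two infinite cases arises. We obtain a labeling with the same cost and the same resident vertices.

Conversely, let $\sigma$ have finite cost. Backward induction along a path to a use shows that $\sigma\ne\dagger$ on $\mathsf{lt}(x)$. Let $s$ agree with $\sigma$ on $\mathsf{lt}(x)$ and vanish elsewhere. The only terms of $\mathsf{mem}_x(s)$ that involve a changed vertex come from edges entering $\mathsf{lt}(x)$ from outside. Such an edge has $x\in\mathsf{def}(e)\setminus\mathsf{use}(e)$, so its term is unchanged by (C3). All further terms in the cost of $\sigma$ are nonnegative. Thus, $s$ costs no more than $\sigma$ and has no new resident vertices. Both claims follow from these two conversions and the existence of a plan of finite cost. ∎

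***Active Variables.*** Our second step is to process vertices in an order that makes most bids zero. Suppose all boundary vertices of a cluster $F$ have been processed. We call $x$ *active* in $F$ if it occurs at an edge of $F$ or belongs to $W(v)$ for some $v\in\partial F$.

**Lemma 6.** *If $x$ is not active in $F$, then all its later bids at vertices of $\operatorname{int}F$ are zero.*

*Proof.* By Lemma 4, at any later time $p_x^\lambda$ vanishes on $\partial F$. Set it to zero on $\operatorname{int}F$ as well. Edges outside $F$ are unaffected, edges of $F$ now cost zero by (C4), and no additional price is paid. We have found an optimal plan that vanishes on $\operatorname{int}F$. ∎

***Dynamic Programming.*** We use the cluster tree of Lemma 2. For a cluster $F$, a variable $x$ and a map $\sigma:\partial F\to\hat Q$, define the following values under the current prices:

- $\mathsf{in}_x[F,\sigma]$ is the minimum, over extensions of $\sigma$ to $\operatorname{int}F$, of the cost of the edges in $F$ plus the prices paid in $\operatorname{int}F$.
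- $\mathsf{out}_x[F,\sigma]$ is the minimum, over extensions of $\sigma$ to $V\setminus\operatorname{int}F$, of the cost of the edges outside $F$ plus the prices paid in $V\setminus\operatorname{int}F$.

These tables have constant size. We store $\mathsf{in}_x[F,\cdot]$ individually only for variables occurring in $F$. All other variables of a given type have the same table, which we store once.

Suppose $F$ has children $F_1,F_2$, and let $Z=\operatorname{int}F\setminus(\operatorname{int}F_1\cup\operatorname{int}F_2)$. Then $\partial F_1\cup\partial F_2$ is the disjoint union of $\partial F$ and $Z$. For a labeling $\tau$ of this set, let $\lambda_Z(\tau)$ be the price it pays in $Z$. Leaving restrictions of $\tau$ implicit, we have

$$\mathsf{in}_x[F,\sigma]=\min_{\tau\text{ extends }\sigma}\big(\mathsf{in}_x[F_1,\tau]+\mathsf{in}_x[F_2,\tau]+\lambda_Z(\tau)\big),\tag{1}$$

$$\mathsf{out}_x[F_i,\sigma]=\min_{\tau\text{ extends }\sigma}\big(\mathsf{out}_x[F,\tau]+\mathsf{in}_x[F_{3-i},\tau]+\lambda_Z(\tau)\big).\tag{2}$$

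The minimum cost, including prices, of a labeling of $G$ that extends $\tau$ is

$$\mathsf{out}_x[F,\tau]+\mathsf{in}_x[F_1,\tau]+\mathsf{in}_x[F_2,\tau]+\lambda_Z(\tau).\tag{3}$$

These identities hold because each edge and price is counted once, and the parts share only vertices fixed by $\tau$. For a leaf $F=\{e\}$, formulas (1) and (3) hold with $Z=\operatorname{int}F$ and with $\hat t_{x,e}$ in place of the sum of the children's tables.

We first compute all $\mathsf{in}$ tables bottom-up for $\lambda=0$. We then call the following procedure on the root, whose boundary is empty and whose $\mathsf{out}$ values are zero.

**Visit$(F)$:**

1. Process the vertices of $Z$ one at a time. For each, compute the bids of the variables active in $F$ from (3), and treat all other bids as zero.
2. If $F$ is not a leaf, do the following for $i=1$ and then for $i=2$. Compute $\mathsf{out}_x[F_i,\cdot]$ by (2) for the variables active in $F_i$, and call Visit$(F_i)$.
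3. Recompute the stored $\mathsf{in}$ tables of $F$, including the shared ones, by (1).

**Lemma 7.** *This procedure carries out the auction in $O(n\log n+nK)$ time. Within the same time it determines, for each edge $e=(u,v)$ and each variable that occurs at $e$ or lies in $W(u)\cup W(v)$, whether the variable is live at $v$.*

*Proof.* By induction, Visit$(F)$ starts when $\partial F$ is processed and $\operatorname{int}F$ is unprocessed, and it processes exactly $\operatorname{int}F$.

Every table is current when it is read. Indeed, the $\mathsf{in}$ tables of a child depend only on prices in its interior. These are zero before its visit and final after it. The $\mathsf{out}$ tables of $F$ depend on no price that changes during Visit$(F)$. Hence Step 1 computes the correct bids, by Lemmas 5 and 6. Candidates at vertices of $Z$ are active in $F$, and $\partial F_i\subseteq\partial F\cup Z$. Therefore every variable active in $F_i$ is active in $F$, and Step 2 has all the tables it needs.

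We keep all lists of variables sorted and access tables by merging lists. Using linear-time selection for the prices, the work at $F$ is linear in one plus its number of active variables. This number is at most $15K$ plus the number of occurrences in $F$. There are $O(n)$ clusters, and each occurrence belongs to $O(\log n)$ of them. This gives the runtime, including the initial bottom-up pass.

Finally, every variable named in the second claim is active in the leaf $\{e\}$. By Lemma 5, its liveness at $v$ can be read from (3). ∎

***The Reduced PCSP.*** It remains to find the best allocation that uses only candidates.

**Theorem 2.** *Consider an instance satisfying (C1)–(C4) over a structured program, and let $0<\varepsilon\le1$. There is a deterministic algorithm with runtime*

$$O\big(n\log n+n\cdot(5r/\varepsilon)^{5r}\big)$$

*that either correctly reports that no allocation has finite cost, or returns an allocation $\hat A$ with $\mathsf{Cost}(\hat A)\le\mathsf{Cost}(A)+\varepsilon\cdot\mathsf{Mem}(A)$ for every allocation $A$. If the register costs are nonnegative, then $\hat A$ is $(1+\varepsilon)$-optimal.*

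*Proof.* Run the auction with $K=r-1+\lceil r/\varepsilon\rceil$. Then $r/(K+1-r)\le\varepsilon$ and $2K+1\le5r/\varepsilon$. If some $\phi_x(0)$ or some price is infinite, no allocation has finite cost and we stop. Otherwise Lemmas 3–7 apply, since their proofs need only these values to be finite.

Let an element of $D_v$ be a register file over $W(v)$, together with a state in $\{1,2\}$ for each variable in the file. Each register has at most $2K+1$ options, so $|D_v|\le\Delta=(2K+1)^r$. Since candidates are live, solutions of this PCSP are exactly the allocations that use only candidates.

The cost of an edge $e=(u,v)$ is $g_e$ plus all terms of $\mathsf{Mem}$ that belong to $e$. By (C4), only variables that occur at $e$ or lie in $W(u)\cup W(v)$ can contribute. Lemma 7 tells us which of their terms are present. All edge tables can thus be filled in $O(n\Delta^3)$ time, and the PCSP can be solved in $O(n\Delta^5)$ time.

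Theorem 1 gives the stated inequality. It also shows that the PCSP has a finite solution whenever the original instance does. For nonnegative register costs we have $\mathsf{Mem}(A)\le\mathsf{Cost}(A)$, which gives the last claim. ∎

We used the program's structure only through Lemma 1. Hence Theorem 2 also holds for any CFG given with a linear-size tree decomposition of constant width $t\ge2$, with exponent $(t+1)r$ in place of $5r$.

## 4 Classical Cost Models

***Live-range Splitting.*** Here a variable may change its location during its lifetime, as in [1,13]. Let $\mathrm{ld}_e,\mathrm{st}_e,\mathrm{mv}_e\in[0,\infty]$ be the costs of a load, a store and a move on edge $e$. They are arbitrary, so they can express either code size or profiled execution time. If $e$ does not define $x$, we use the table

$$t_e(p,q)=[p=0\text{ and }q>0]\cdot\mathrm{ld}_e+[p=2\text{ and }q<2]\cdot\mathrm{st}_e.$$

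If $e$ defines $x$, the table depends only on $q$. It is 0 for $q=2$ and $\mathrm{st}_e$ for $q=1$. For $q=0$ it is the cost of writing the result directly to memory. A use costs 0 in states 1 and 2, and $a_{x,e}(0)$ is the cost of a memory operand. Operations that the machine lacks cost $\infty$.

Conditions (C3) and (C4) are immediate. For (C1), each term of $t_e$ applies one threshold to both states, and thresholding commutes with $\wedge$ and $\vee$. The only incomparable pair in $\{0,1\}^2$ is $(0,1),(1,0)$, and the term vanishes on its meet and its join.

The register cost $g_e$ is a sum of the following charges:

- *Moves.* We charge $\mathrm{mv}_e$ for each variable outside $\mathsf{def}(e)$ that lies in both files but in different registers.
- *Coalescing.* For a copy $x\gets y$, we charge the cost of the copy if $y$ before $e$ and $x$ after $e$ are both in registers and these registers differ.
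- *Machine constraints.* We charge $\infty$ if a variable occupies a register forbidden to it at that point, or if two variables occupy aliased registers. This expresses register classes, registers destroyed by calls, and empty registers at the program's entry.

Each charge is triggered by the presence of variables in registers, so (C2) holds.

***Chaitin-like Allocation.*** In the model of [7,8,16], an *assignment* $f$ gives each variable one register for its whole lifetime or spills it. It is *valid* if variables with intersecting lifetimes never share a register. Spilling $x$ costs $\omega_x\ge0$.

Say that $e=(u,v)$ *carries* $x$ if $v\in\mathsf{lt}(x)$ and $x\notin\mathsf{def}(e)\setminus\mathsf{use}(e)$. In that case $u\in\mathsf{lt}(x)$ as well. We make the customary assumptions that each variable is live after its definitions and that its lifetime is connected by the edges carrying it.

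Set $t_{x,e}=0$ if $x\in\mathsf{def}(e)\setminus\mathsf{use}(e)$. In all other cases, set $t_{x,e}(p,q)$ to 0 for $p=q$ and to $\infty$ for $p\ne q$. Put $a_{x,e}(0)=\omega_x$ at one use of $x$, and let all other use costs be zero. Let $g_e$ be $\infty$ if a variable outside $\mathsf{def}(e)\setminus\mathsf{use}(e)$ lies in both files but in different registers, and 0 otherwise. Conditions (C1)–(C4) hold. By connectivity, the allocations of finite cost encode exactly the valid assignments, with the same costs.

**Corollary 1.** *In both models above, a $(1+\varepsilon)$-optimal allocation for a structured program can be computed in $O(n\log n+n\cdot(5r/\varepsilon)^{5r})$ time, for any $0<\varepsilon\le1$.*

***Black-box Instruction Costs.*** The works [7,16] minimize $\sum_e c(e,f)$ over valid assignments, where $c(e,f)$ is given by an oracle and depends only on the variables live at the ends of $e$. This allows operands to interact. For example, an instruction may be cheap with one memory operand and expensive with two. We can allow any interaction between operands, provided its range is bounded.

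**Corollary 2.** *Consider Chaitin-like allocation for a structured program in which at most $d\ge1$ variables occur at each edge. Suppose we are given $\kappa\ge1$ and weights $w_e\ge0$ such that, for every edge $e$ and valid assignment $f$:*

1. *$0\le c(e,f)\le\kappa w_e$;*
2. *$c(e,f)\ge w_e$ if $f$ spills a variable occurring at $e$;*
3. *spilling a further variable that does not occur at $e$ does not increase $c(e,f)$.*

*Then, for $0<\varepsilon\le1$, a $(1+\varepsilon)$-optimal assignment can be found in $O(n\log n+n\cdot(5\kappa dr/\varepsilon)^{5r})$ time.*

*Proof.* Let $m_e(f)$ count the spilled variables occurring at $e$. Use the encoding above, with $\omega_x$ equal to the sum of $\kappa w_e$ over the edges at which $x$ occurs. Add $c(e,f)-\kappa w_e m_e(f)$ to $g_e$, reading $f$ from the two register files. Pairs of files that come from no valid assignment appear in no allocation of finite cost, so the value added for them is irrelevant. An allocation encoding $f$ now has total cost $\sum_e c(e,f)$.

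Spilling one more variable does not increase the added term. This follows from (1) if the variable occurs at $e$, and from (3) otherwise. By the remark after Theorem 1, this is all the monotonicity we need. By (2),

$$\mathsf{Mem}=\sum_e\kappa w_e m_e(f)\le\kappa d\sum_e c(e,f).$$

Apply Theorem 2 with $\varepsilon/(\kappa d)$ in place of $\varepsilon$. ∎

## 5 Lower Bounds

We now show that the form of our runtime is necessary. We use two consequences of ETH:

- Given a graph on $[k]\times[k]$, one cannot decide in $2^{o(k\log k)}$ time whether $\{(i,\alpha(i)):i\in[k]\}$ is a clique for some permutation $\alpha$ of $[k]$ [18].
- For no computable $h$ can one decide in $h(k)\cdot m^{o(k)}$ time whether an $m$-vertex graph has a dominating set of size $k$ [9]. The same holds for a clique of size $k$.

The use of two copies of a permutation in part (a) below follows [18]. Part (b) adapts the covering reduction for split graphs in [21]; see also [5].

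**Theorem 3.** *Assume ETH. The following hold for Chaitin-like allocation, even for loop-free structured programs with unit spill costs.*

*(a) No algorithm decides in $2^{o(r\log r)}n^{O(1)}$ time whether spilling can be avoided. Hence no finite approximation ratio is achievable in this time.*

*(b) No $(1+\varepsilon)$-approximation scheme runs in $h(r)\cdot(n/\varepsilon)^{o(r)}$ time for any computable $h$.*

*Proof.* For an index set $I$, let $\texttt{def }x_I$ and $\texttt{use }x_I$ denote sequences of statements that define or use the variables $x_i$, $i\in I$, one at a time. A *switch* is a parallel composition of branches, obtained by nesting conditionals.

*(a)* Let $H$ be a graph on $[k]\times[k]$. Put $N=[k]\cup\{i':i\in[k]\}$ and $r=2k$. Given a family of rectangles $R=I\times J\subseteq N\times N$, our program consists of $\texttt{def }x_N$, then a switch, and then $\texttt{use }y_N$. The switch has the following branch for each rectangle:

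$$\texttt{use }x_I;\ \ \texttt{def }z_R;\ \ \texttt{use }x_{N\setminus I};\ \ \texttt{def }y_{N\setminus J};\ \ \texttt{use }z_R;\ \ \texttt{def }y_J.$$

All $x_i$ are live at the start of the switch, and all $y_j$ are live at its end. No $x_i$ is live together with any $y_j$. The variable $z_R$ conflicts exactly with the $x_i$ for $i\notin I$ and the $y_j$ for $j\notin J$.

Without spilling, the $x_i$ fill all registers, and so do the $y_j$. This defines a permutation $\rho$ of $N$ in which $x_i$ shares a register with $y_{\rho(i)}$. A register is available for $z_R$ exactly when $\rho$ *hits* $R$, meaning that $\rho(i)\in J$ for some $i\in I$. Thus, spilling can be avoided if and only if some permutation hits every rectangle.

Include the rectangles $\{i\}\times[k]$ for $i\in[k]$. They force $\rho(i)=\alpha(i)$ and $\rho(j')=\beta(j)'$ for permutations $\alpha,\beta$ of $[k]$. The rectangle

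$$\{i,j'\}\times\big(N\setminus\{p,q'\}\big)$$

is then hit unless both $\alpha(i)=p$ and $\beta(j)=q$. Include it whenever $i=j$ and $p\ne q$, which expresses $\alpha=\beta$. Also include it whenever $i\ne j$ and the vertices $(i,p),(j,q)$ are nonadjacent in $H$. All rectangles can be hit if and only if $H$ has the required clique. Since $n=O(k^5)$ and $r=2k$, the bound follows. An algorithm with a finite ratio would distinguish cost zero from positive cost.

*(b)* Let $H$ have vertex set $U$, with $|U|=m$, and let $r=k$, where $1\le k\le m$. Write $N[v]$ for the closed neighborhood of $v$. Our program consists of $\texttt{def }x_U$ followed by a switch with the following branch for each $v\in U$:

$$\texttt{use }x_{N[v]};\ \ \texttt{def }z_v;\ \ \texttt{use }z_v;\ \ \texttt{use }x_{U\setminus N[v]}.$$

All $x_u$ are live together, so at least $m-k$ variables are spilled. Equality requires keeping exactly $k$ of the $x_u$ and all of the $z_v$. The kept $x_u$ fill all registers, and $z_v$ can share a register with $x_u$ exactly when $u\in N[v]$. Hence the optimum is $m-k$ if and only if $H$ has a dominating set of size $k$.

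For $\varepsilon=1/m$ we have $(1+\varepsilon)(m-k)<m-k+1$, so a $(1+\varepsilon)$-approximation decides this question. Since $n/\varepsilon=O(m^3)$, the bound follows. ∎

***Discussion.*** Part (a) also shows that the $2^{O(r\log r)}$ dependence of the spill-free algorithm in [7] is optimal under ETH, up to the constant in the exponent.

Condition (C2) cannot simply be dropped. Take one variable per vertex of a graph $H$, all live at a common point, with zero memory costs. Charge 0 if the variables resident at that point form an $r$-clique of $H$, and 1 otherwise. Any finite approximation ratio then decides the clique problem. Under ETH, arbitrary black-box costs therefore admit no approximation in time $h(r)\cdot n^{O(1)}$.

## 6 Conclusion

For a fixed number of registers and any fixed $\varepsilon>0$, structured programs admit $(1+\varepsilon)$-optimal register allocation in $O(n\log n)$ time, under nonnegative costs satisfying (C1)–(C4). The reason is that only $O(r/\varepsilon)$ variables need to be considered at each point, which makes the domain of the PCSP independent of the program. Our results are theoretical: the dependence on $r$ and the hidden constants are large, and we have not implemented the algorithm. The pruning theorem does not depend on how the reduced instance is solved, so its guarantee also applies when the final step uses an exact integer programming solver.

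## References

1. Appel, A.W., George, L.: Optimal spilling for CISC machines with few registers. In: PLDI (2001)
2. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM 48(5) (2001)
3. Bodlaender, H.L., Gustedt, J., Telle, J.A.: Linear-time register allocation for a fixed number of registers. In: SODA (1998)
4. Bodlaender, H.L., Hagerup, T.: Parallel algorithms with optimal speedup for bounded treewidth. SIAM J. Comput. 27(6) (1998)
5. Bouchez, F., Darte, A., Rastello, F.: On the complexity of spill everywhere under SSA form. In: LCTES (2007). arXiv:0710.3642
6. Cai, X., Goharshady, A.K.: Efficient algorithms for partial constraint satisfaction problems over control-flow graphs. arXiv:2602.03588 (2026)
7. Cai, X., Goharshady, A.K., Hitarth, S., Lam, C.K.: Faster Chaitin-like register allocation via grammatical decompositions of control-flow graphs. In: ASPLOS (2025). See also: Series-parallel-loop decompositions of control-flow graphs. arXiv:2602.07627 (2026)
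8. Chaitin, G.J.: Register allocation and spilling via graph coloring. In: SIGPLAN Symposium on Compiler Construction (1982)
9. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72(8) (2006)
10. Ebner, D., Scholz, B., Krall, A.: Progressive spill code placement. In: CASES (2009)
11. Farach-Colton, M., Liberatore, V.: On local register allocation. J. Algorithms 37(1) (2000)
12. Kannan, S., Proebsting, T.: Register allocation in structured programs. J. Algorithms 29(2) (1998)
13. Koes, D.R., Goldstein, S.C.: A global progressive register allocator. In: PLDI (2006)
14. Koster, A.M.C.A., van Hoesel, S.P.M., Kolen, A.W.J.: Solving partial constraint satisfaction problems with tree decomposition. Networks 40(3) (2002)
15. Kovtun, I.: Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In: DAGM (2003)
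16. Krause, P.K.: Optimal register allocation in polynomial time. In: CC (2013)
17. Krause, P.K.: The complexity of register allocation. Discrete Appl. Math. 168 (2014)
18. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. 47(3) (2018)
19. Thorup, M.: All structured programs have small tree width and good register allocation. Inf. Comput. 142(2) (1998)
20. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. 26(2) (1978)
21. Yannakakis, M., Gavril, F.: The maximum k-colorable subgraph problem for chordal graphs. Inf. Process. Lett. 24(2) (1987)
22. Young, N.E.: On-line file caching. Algorithmica 33(3) (2002)
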